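# Sharp Asymptotic Power of Cox and J Tests for Non-Nested Gaussian Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a regression on one set of regressors against a regression on another, conditionally on the design and with normal errors of known variance. Suppose first that the two regression functions lie in known balls of reproducing kernel Hilbert spaces, and that the problem is harder in order than any comparison of two single functions. For every such design we find the minimax separation with its exact asymptotic constant. A Cox statistic, the likelihood ratio of two Gaussian process regressions, attains it. For two linear models that differ in many directions, the exactly calibrated numerator of the J-test asymptotically needs at most $\sqrt{9/8}\approx1.061$ times the minimax non-centrality, and this constant is sharp. Finally, for periodic Sobolev regressions of order $s>\max(1,p/2)$ on $p$-dimensional regressors that differ by a random perturbation of size $\delta$, we find the minimax rate for every $\delta$. It has three regimes. If the design is uniform and $\delta=o(n^{-(p+2)/(4s+2p)})$, a series JA-test is asymptotically uniformly most powerful against the whole Sobolev ball.

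## 1 Introduction

This paper determines how much power a test of one set of regressors against another can have, and which statistics achieve it. The parametric procedures go back to Cox (1961, 1962), Pesaran (1974), Davidson and MacKinnon (1981) and Fisher and McAleer (1981). Their power has been compared along particular sequences of local alternatives, see Pesaran (1982), Davidson and MacKinnon (1982) and Dastoor and McAleer (1989). The ranking depends on the sequence chosen.

Delgado and Stengos (1994) allowed the alternative to be non-parametric. Our starting point, cited below as [S], makes both models non-parametric and studies the numerator of the J-statistic. It treats the null distribution and consistency, but not the size of the departures that can be detected. Other comparisons of non-parametric regressions are due to Lavergne and Vuong (1996), Liao and Shi (2020) and Lapenta and Lavergne (2024). Lundborg et al. (2024) give minimax rates for the nested problem, where the alternative uses both sets of regressors. We know of no published result giving the best attainable power when both models are non-parametric and non-nested.

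Exact minimax constants are known for other testing problems, see Ermakov (1990), Ingster and Suslina (2003), Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013). Those results use a basis that diagonalizes both the smoothness constraint and the departure from the null. Two non-nested models generally have no such basis. Donoho (1994) and Armstrong and Kolesár (2018) dispense with a basis for linear functionals by means of a modulus of continuity. Juditsky and Nemirovski (2016) construct quadratic tests by optimizing exponential moments, without an optimality guarantee. We borrow the form of their criterion and prove that it leads to an asymptotically minimax test.

We condition on the regressors and, except in one robustness statement, assume normal errors with known variance. There are three results.

1. For any design and any two known Hilbert smoothness balls, a Cox statistic attains the minimax separation with the exact constant. The one further condition is that two-point comparisons are negligible.
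2. For linear models that differ in many directions, we give the minimax separation in closed form. The J numerator, with exact critical values, loses at most a factor $\sqrt{9/8}$ in non-centrality.
3. For Sobolev models on a torus, we describe the whole passage from independent to nearly collinear regressors, which [S] explores by simulation in a related design. We obtain the rate in every case. For a uniform design we obtain exact constants outside one transition window, and an asymptotically uniformly most powerful test when the regressors are close enough.

Section 2 presents the general test and Section 3 the results for J-tests. The theorems are proved in Appendix A, using lemmas from Appendix B.

## 2 The Test Statistic and Its Asymptotic Optimality

We observe $(x_i,z_i,y_i)$, $i=1,\dots,n$, and write $y=\theta+u$, where $\theta$ is the vector of conditional means. Let $\mathcal M$ and $\mathcal G$ be Hilbert spaces of functions of $x$ and of $z$. Put $Xm=(m(x_i))_i$ and $Zg=(g(z_i))_i$. The hypotheses are

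$$H_0:\ \theta=Xm,\ \|m\|\le1,\qquad H_a(\rho):\ \theta=Zg,\ \|g\|\le1,\ \Delta(g)>\rho. \tag{1}$$

Radii are absorbed in the norms. The form $\Delta^2(g)=\langle g,Qg\rangle$ measures the departure from the null. The leading choice is $nE[\mathrm{Var}(g(z)|x)]$, the part of $g(z)$ that no function of $x$ explains.

Fix $\alpha,\beta\in(0,1/2)$. The *separation* of a test is the infimum of the $\rho$ for which its power is at least $1-\beta$ throughout $H_a(\rho)$. The minimax separation $\rho^*$ is the infimum of this over all tests of size at most $\alpha$. With $q_\alpha=\Phi^{-1}(1-\alpha)$, put

$$d=q_\alpha+q_\beta,\qquad a=q_\alpha/d,\qquad b=q_\beta/d.$$

Give $m$ and $g$ centered Gaussian priors with covariances $\Lambda_0$ and $\Lambda_1$. Up to a constant, twice the log likelihood ratio is the Cox statistic

$$I_n=y'C_0^{-1}y-y'C_1^{-1}y,\qquad C_0=I+X\Lambda_0X',\quad C_1=I+Z\Lambda_1Z'. \tag{2}$$

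Each term is the minimized criterion of a kernel ridge regression on one set of regressors.

The priors will come from a convex program. For a symmetric $W$ with spectrum in $(-1/b,1/a)$, let

$$U=W(I-aW)^{-1},\qquad V=W(I+bW)^{-1},\qquad \ell(w)=-\tfrac1a\log(1-aw)-\tfrac1b\log(1+bw).$$

For positive semi-definite $\Sigma_0,\Sigma_1$, define

$$D^2(\Sigma_0,\Sigma_1)=\max_W\{\operatorname{tr}V\Sigma_1-\operatorname{tr}U\Sigma_0-\operatorname{tr}\ell(W)\}. \tag{3}$$

When $\Sigma_j=\theta_j\theta_j'$, the expression in braces equals $-\frac2a\log E_{\theta_0}e^{ay'Wy/2}-\frac2b\log E_{\theta_1}e^{-by'Wy/2}$. Our benchmark is

$$\omega^2=\sup\{\operatorname{tr}Q\Gamma_1:\ \Gamma_j\succeq0,\ \operatorname{tr}\Gamma_j\le1,\ D(X\Gamma_0X',Z\Gamma_1Z')\le d\}. \tag{4}$$

We compare it with the two-point quantity

$$\omega_0=\sup\{\Delta(g):\ \|m\|\le1,\ \|g\|\le1,\ |Zg-Xm|\le1\},$$

where $|\cdot|$ is the Euclidean norm. The design, the spaces and $Q$ may all change with $n$.

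**(A1)** Given the regressors, the $u_i$ are independent $N(0,1)$.

**(A2)** $\mathcal M$ and $\mathcal G$ are separable reproducing kernel Hilbert spaces, and $Q$ is compact and positive semi-definite.

**(A3)** $\omega>0$, and $\omega_0/\omega\to0$ as $n\to\infty$.

Assumption (A2) covers Sobolev balls of order above half the dimension. Assumption (A3) says that the difficulty comes from many alternatives together, and not from one of them. It excludes, for example, the two-sided test of a single coefficient. Nothing else is assumed about the regressors. They may share components, be discrete or be nearly collinear.

**Theorem 1** *Under (A1)–(A3), $\rho^*/\omega\to1$. Moreover, there are covariances $\Lambda_0,\Lambda_1$ of trace at most one, and critical values, such that the test rejecting for large $I_n$ has size at most $\alpha$ for all large $n$ and has separation $(1+o(1))\rho^*$.*

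The main step is to show that (A3) alone forces the solution of a slightly penalized version of (4) to spread over many directions. In diagonal problems this is read from an explicit formula. Here it follows from counting negative eigenvalues of two matrix pencils.

## 3 Power Results for J-Tests

Let $P_X$ be the projection on a linear space $\mathcal X$ of null regressors, and let $M_X=I-P_X$. For a linear smoother $S$ of $y$ on $z$, define

$$J(S)=y'M_XSy,\qquad J^*(S)=y'M_XS(y+P_Xy). \tag{5}$$

The first is the numerator of the J-statistic, the series analogue of the quantity studied in [S]. For $S=P_Z$, the second equals $y'P_Zy-y'P_XP_ZP_Xy$, the contrast behind the Cox test of Pesaran (1974).

The *conditional test* based on either statistic rejects above the $1-\alpha$ quantile of its distribution given $P_Xy$, computed with $M_Xy\sim N(0,M_X)$. It has size $\alpha$ at every $\theta\in\mathcal X$.

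We begin with two linear models. Replace (1) by $\theta\in\mathcal X$ against $\theta\in\mathcal Z$, $\Delta=|M_X\theta|>\rho$. Let $\sigma_k$ be the sines of the principal angles from $\mathcal Z$ to $\mathcal X$, so that the $\sigma_k^2$ are the eigenvalues of $P_ZM_XP_Z$ on $\mathcal Z$. Put

$$\nu=\sum_k\frac{2\sigma_k^2}{2-\sigma_k^2},\qquad \nu_J=\sum_k\sigma_k^2(1+\sigma_k^2).$$

**Theorem 2** *Assume (A1) and $\nu\to\infty$. Then $\rho^{*2}=(1+o(1))\,d\sqrt\nu$. Uniformly in $\theta\in\mathcal Z$, the conditional tests based on $J^*(P_Z(I+P_ZP_XP_Z)^{-1})$ and on $J(P_Z)$ have power*

$$\Phi(\Delta^2/\sqrt\nu-q_\alpha)+o(1)\quad\text{and}\quad\Phi(\Delta^2/\sqrt{\nu_J}-q_\alpha)+o(1),$$

*respectively. Furthermore $1\le\nu_J/\nu\le9/8$, and the upper bound is attained when all non-zero angles are $45^\circ$.*

Thus the J-test is not minimax in general, but it needs at most about 6.1% more non-centrality than the best test. The encompassing chi-square test with $k$ restrictions needs $d\sqrt{2k}$, which is larger by an unbounded factor when the angles are small.

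We now return to (1), with regressors whose closeness is governed by $\delta=\delta_n\in(0,1]$. Let $P_\delta$ be the law of $(x,\,x+\delta v \bmod 1)$ on the torus, where $x$ and $v$ are independent and uniform on $[0,1)^p$ and $[-\frac12,\frac12]^p$. At $\delta=1$ the two regressors are independent. Let $e_k$, $k\in\mathbb Z^p$, be the real orthonormal Fourier basis.

**(A4)** The $(x_i,z_i)$ are i.i.d., with a density relative to $P_\delta$ that lies between two fixed positive constants. Both norms are $\|g\|^2=\sum_k(1+|k|^2)^sg_k^2$, with $s>\max(1,p/2)$ fixed, and $\Delta^2(g)=nE[\mathrm{Var}(g(z)|x)]$.

Put $\delta_1=n^{-(p+2)/(4s+2p)}$ and $\delta_2=n^{-2/(4s+p)}$.

**Table 1.** Series length $K$ (rounded down) and squared rate $r_n^2$.

| Range | $K$ | $r_n^2$ |
|---|---|---|
| $\delta\le\delta_1$ | $n^{1/(2s+p)}$ | $\min(\delta^2,n^{-1})$ |
| $\delta_1\le\delta\le\delta_2$ | $(n\delta)^{2/(4s+p-2)}$ | $\delta^2(n\delta)^{-4(s-1)/(4s+p-2)}$ |
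| $\delta\ge\delta_2$ | $n^{2/(4s+p)}$ | $n^{-4s/(4s+p)}$ |

Take $L=\lfloor n^\gamma\rfloor$ with $1/(2s)<\gamma<1/p$. Let $\mathcal X$ be spanned by the $e_k(x)$ with $|k|_\infty\le L$, and let $P_Z$ project on the $e_k(z)$ with $|k|_\infty\le K$. Let $S(w)$ be the smoother that regresses $y$ on the $e_k(z)$, $|k|_\infty\le L$, and multiplies the $k$th coefficient by $w_k$. Finally, set $w_0=0$ and, for $k\ne0$,

$$c_k=\prod_{l=1}^p\frac{\sin\pi\delta k_l}{\pi\delta k_l},\qquad\sigma_k^2=1-c_k^2,\qquad \eta_k=\frac{(1+|k|^2)^s}n,\qquad w_k(\lambda)=\Big(1-\frac{\lambda\eta_k}{\sigma_k^2}\Big)_+,$$

$$\nu(\lambda)=\sum_{k\neq0}\frac{2\sigma_k^2w_k(\lambda)^2}{1+c_k^2},\qquad \Omega=\min_{\lambda>0}\big\{\lambda+d\sqrt{\nu(\lambda)}\big\}. \tag{6}$$

**Theorem 3** *Under (A1) and (A4), the following hold on a set of designs whose probability tends to one.*

*(i) $\rho^{*2}\asymp nr_n^2$. The rate is attained by a test based on $J(P_Z)$ with its diagonal removed. This test does not use the design density, and it keeps its level and rate for all independent centered errors whose variances have a known bound. If $\delta/\delta_1\to\infty$, then (A3) holds.*

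*(ii) Let the design law be $P_\delta$, with $\delta/\delta_1\to0$. Put $\xi=M_XP_ZP_Xy$. The JA-test, which rejects when $\xi'y/|\xi|>q_\alpha$, has size $\alpha+o(1)$ and power $\Phi(\Delta(g)-q_\alpha)+o(1)$, uniformly in $\|g\|\le1$. No test of size $\alpha+o(1)$ exceeds this power by more than $o(1)$ at any such $g$.*

*(iii) Let the design law be $P_\delta$, with $\delta/\delta_1\to\infty$. Then $\rho^{*2}=(1+o(1))\Omega$. With $w$ evaluated at the minimizer in (6), the conditional tests based on $J^*(S(w/(1+c^2)))$ and on $J(S(w))$ have size $\alpha+o(1)$. The first has squared separation $(1+o(1))\Omega$. The second has squared separation at most $(\sqrt{9/8}+o(1))\Omega$, and $(1+o(1))\Omega$ if $\delta/\delta_2$ tends to zero or to infinity.*

Collinearity shrinks the departure of every given alternative, but it also shrinks the noise of the J-statistic. Below $\delta_1$ the second effect removes the whole cost of not knowing $g$. Since $s>1$, part (ii) covers $\delta\asymp n^{-1/2}$, a non-parametric version of the local alternatives of Pesaran (1982). The threshold $\delta_1$ is sharp in order: when $\delta/\delta_1\to\infty$, $\rho^*$ diverges, so no test has the power in (ii) uniformly.

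The tests use the smoothness class, and those of Theorem 3 use $\delta$. We do not treat adaptation to these, or exact constants for non-normal errors.

## Appendix A

For matrices and operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and a prime denotes the adjoint. Constants $C$ do not depend on $n$.

### Proof of Theorem 1

We first record some properties of (3). Put

$$R_0=(I-aW)^{-1}=I+aU,\qquad R_1=(I+bW)^{-1}=I-bV,\qquad T=I+U=R_1^{-1}R_0.$$

Then $V=UT^{-1}$ and $V\preceq W\preceq U$. Also $\ell(0)=\ell'(0)=0$, $\ell''(0)=1$ and $\ell''\ge ab$.

Inversion is operator convex, so the criterion in (3) is strictly concave in $W$. It tends to $-\infty$ at the boundary. Hence its maximizer is unique, and by Danskin's theorem $D^2$ is convex with gradient $(-U,V)$. The first order condition is

$$R_0+R_0\Sigma_0R_0=R_1+R_1\Sigma_1R_1=:R,\quad\text{that is,}\quad \Sigma_1=T\Sigma_0T+H,\quad H=U(I+bW). \tag{A.1}$$

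Subtracting from the criterion its derivative in the direction $W$, which vanishes, gives

$$D^2=a\operatorname{tr}U\Sigma_0U+b\operatorname{tr}V\Sigma_1V+\operatorname{tr}\chi(W),\qquad\chi(w)=w\ell'(w)-\ell(w). \tag{A.2}$$

Here $\chi(w)\ge abw^2/2$, $\chi(w)=w^2/2+O(w^3)$, and $\chi\to\infty$ at both ends of its domain. So $D\le d$ bounds $\|W\|_F$, $\|T\|$, $\|H\|$ and $\operatorname{tr}U\Sigma_0U$ by constants. The criterion is at most $\operatorname{tr}W(\Sigma_1-\Sigma_0)-ab\|W\|_F^2/2$, so we also have

$$D^2\le\|\Sigma_1-\Sigma_0\|_F^2/(2ab). \tag{A.3}$$

Rescale $Q$ so that $\omega=1$, and fix a small $\epsilon>0$. Write $\Sigma_0=X\Gamma_0X'$ and $\Sigma_1=Z\Gamma_1Z'$. Maximize

$$\operatorname{tr}Q\Gamma_1-\epsilon(D^2+\operatorname{tr}\Gamma_0+\operatorname{tr}\Gamma_1)\quad\text{subject to}\quad \Gamma_j\succeq0,\ \operatorname{tr}\Gamma_j\le1-\epsilon,\ D^2\le(1-\epsilon)d^2.$$

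A maximizer exists by weak* compactness, since $Q$ is compact and the trace is lower semi-continuous. Put $\kappa=\operatorname{tr}Q\Gamma_1$. Comparison with $1-\epsilon$ times a near solution of (4) gives $1-\epsilon(d^2+3)\le\kappa\le1$.

Slater's condition holds at $\Gamma=0$. Let $\mu,\lambda_0,\lambda_1\ge\epsilon$ be $\epsilon$ plus the multipliers of the constraints on $D^2$, $\operatorname{tr}\Gamma_0$ and $\operatorname{tr}\Gamma_1$. With $A_0=X\Gamma_0^{1/2}$ and $A_1=Z\Gamma_1^{1/2}$, stationarity over the positive cone gives

$$\mu X'UX\preceq\lambda_0I,\qquad Q-\mu Z'VZ\preceq\lambda_1I, \tag{A.4}$$

$$\mu A_0'UA_0=\lambda_0\Gamma_0,\qquad \mu A_1'VA_1=\Gamma_1^{1/2}Q\Gamma_1^{1/2}-\lambda_1\Gamma_1. \tag{A.5}$$

Taking traces in (A.5) yields

$$\kappa=\mu\{D^2+\operatorname{tr}\ell(W)\}+\lambda_0\operatorname{tr}\Gamma_0+\lambda_1\operatorname{tr}\Gamma_1.$$

By complementary slackness,

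$$\mu\{d^2+\operatorname{tr}\ell(W)\}+\lambda_0+\lambda_1\le\frac{1+\epsilon(d^2+2)}{1-\epsilon}=1+O(\epsilon). \tag{A.6}$$

In particular the three multipliers are bounded. In Propositions 1 to 4 below, $\epsilon$ is fixed and $n\to\infty$. They show that $y'Wy$ is of the form (2) and gives a test of size at most $\alpha$ with separation at most $1+O(\epsilon)$, and that $\rho^*\ge1-O(\epsilon)$. Letting $\epsilon\to0$ slowly proves the theorem.

**Proposition 1** *$\zeta:=\|\Gamma_1^{1/2}Q\Gamma_1^{1/2}\|/\mu\to0$ and $\|W\|\to0$.*

*Proof:* Let $g=\Gamma_1^{1/2}e$ with $\|e\|=1$. By (A.1), $A_1A_1'\preceq TA_0A_0'T+CI$. Hence

$$Zg=A_1e=TA_0f_0+\sqrt C f_1$$

for some $f_0,f_1$ of norm at most one. For $m=\Gamma_0^{1/2}f_0$ we get $|Zg-Xm|\le\|UA_0\|+\sqrt C\le C'$, where we may take $C'\ge1$. Dividing $g$ and $m$ by $C'$ shows that $\Delta(g)\le C'\omega_0$. So $\zeta\le C'^2\omega_0^2/\epsilon\to0$.

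By (A.5), $A_0'UA_0\succeq0$ and $A_1'VA_1\preceq\zeta I$. Lemma B.1 now gives $\|W\|^2\le\zeta/b$. ∎

**Proposition 2** *The operator norms of $\Gamma_0$, $\Gamma_1$, $UA_0$, $A_0'UA_0$ and $A_1'VA_1$ tend to zero.*

*Proof:* Let $N_0=A_0'(U+U^2)A_0\succeq0$ and $N_1=A_1'VA_1$. By (A.2) and (A.5), $\operatorname{tr}N_0=O(1)$. By (A.1), $V\Sigma_1=U\Sigma_0T+F$ with $F=WU$. Therefore

$$\operatorname{tr}N_1^3=\operatorname{tr}(V\Sigma_1)^3=\operatorname{tr}N_0^3+3\operatorname{tr}(N_0A_0'TFUA_0)+3\operatorname{tr}(A_0'TF^2UA_0)+\operatorname{tr}F^3.$$

Since $\|UA_0\|_F$ and $\|W\|_F$ are bounded, each of the last three terms is $O(\|W\|)$.

By (A.5) and Weyl's inequality, the positive eigenvalues of $N_1$ are dominated by those of $\Gamma_1^{1/2}Q\Gamma_1^{1/2}/\mu$. Their cubes thus sum to at most $\zeta^2/\mu\to0$. It follows that $\operatorname{tr}N_0^3$ and the sum of the cubes of the negative eigenvalues of $N_1$ both tend to zero. Hence $\|N_0\|\to0$ and $\|N_1\|\to0$.

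Both $A_0'UA_0$ and $A_0'U^2A_0$ lie between $0$ and $N_0$. The claims for $\Gamma_0$ and $\Gamma_1$ follow from (A.5) and $\lambda_j\ge\epsilon$. ∎

**Proposition 3** *For large $n$, $y'Wy$ equals (2) with*

$$\Lambda_0=\Gamma_0^{1/2}(I+aA_0'UA_0)^{-1}\Gamma_0^{1/2},\qquad\Lambda_1=\Gamma_1^{1/2}(I-bA_1'VA_1)^{-1}\Gamma_1^{1/2},$$

*and $\operatorname{tr}\Lambda_j\le1$. Moreover $\rho^{*2}\ge\kappa-o(1)$.*

*Proof:* Woodbury's identity, applied twice to $R=R_0+R_0A_0A_0'R_0$, gives

$$R^{-1}+aW=I-A_0(I+aA_0'UA_0+A_0'A_0)^{-1}A_0'=C_0^{-1}.$$

In the same way $R^{-1}-bW=C_1^{-1}$. Since $a+b=1$, we obtain $W=C_0^{-1}-C_1^{-1}$.

By Proposition 2, $\Lambda_j$ lies between $(1-o(1))\Gamma_j$ and $(1+o(1))\Gamma_j$. Draw $m\sim N(0,\Lambda_0)$ and $g\sim N(0,\Lambda_1)$. Their squared norms have means at most $1-\epsilon+o(1)$ and variances $2\operatorname{tr}\Lambda_j^2\to0$. By Proposition 1, $\Delta^2(g)=\kappa+o_p(1)$. So, with probability tending to one, the priors lie in $H_0$ and in $H_a(\rho)$ for any $\rho^2$ below $\kappa$ by a fixed amount.

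The two marginal laws of $y$ are $N(0,C_0)$ and $N(0,C_1)$. Write $C_0=I+\tilde A\tilde A'$, where $\tilde A=A_0(I+aA_0'UA_0)^{-1/2}$. The non-zero eigenvalues $\varepsilon_k$ of $WC_0$ are those of

$$\begin{pmatrix}W&W\tilde A\\ \tilde A'W&\tilde A'W\tilde A\end{pmatrix}.$$

Since $W=U-aUW$, the last block has vanishing operator norm and bounded trace norm. Hence $\max|\varepsilon_k|\to0$, and

$$\tfrac12\sum\varepsilon_k^2=\tfrac12\|W\|_F^2+\|UA_0\|_F^2+o(1).$$

By (A.1), $\operatorname{tr}V\Sigma_1V=\|UA_0\|_F^2+o(1)$. So (A.2) shows that $\frac12\sum\varepsilon_k^2=D^2+o(1)$.

By Lemma B.3, a test of size $\alpha$ has average power at most $\Phi(\sqrt{1-\epsilon}\,d-q_\alpha)+o(1)$. This is eventually below $1-\beta$ by a fixed amount. ∎

**Proposition 4** *Reject when*

$$y'Wy>t_n:=\operatorname{tr}W+\lambda_0/\mu+a\operatorname{tr}\ell(W)+a(1+\epsilon)^2d^2.$$

*For large $n$ this test has size at most $\alpha$ and separation at most $1+O(\epsilon)$.*

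*Proof:* Put $v^2=|W\theta|^2+\|W\|_F^2/2$. The statistic has mean $\theta'W\theta+\operatorname{tr}W$ and standard deviation $2v$. By Proposition 1, $UW$ and $VW$ are at least $(1-o(1))W^2$, and $\operatorname{tr}\ell(W)\ge(1-o(1))\|W\|_F^2/2$.

Under $H_0$, (A.4) and $W=U-aUW$ give

$$t_n-E(y'Wy)\ge(1-o(1))\,a\{v^2+(1+\epsilon)^2d^2\}\ge(1-o(1))(1+\epsilon)q_\alpha\,2v.$$

Under the alternative, suppose that

$$\Delta^2(g)\ge\lambda_0+\lambda_1+\mu\operatorname{tr}\ell(W)+\mu(1+\epsilon)^2d^2.$$

By (A.6), the right side is at most $1+O(\epsilon)$. Then (A.4) and $W=V+bVW$ give

$$E(y'Wy)-t_n\ge(1-o(1))\,b\{v^2+(1+\epsilon)^2d^2\}\ge(1-o(1))(1+\epsilon)q_\beta\,2v.$$

Take any sequence of means from either hypothesis. Along a subsequence where $v\to0$, the error probability vanishes by Chebyshev's inequality. Along one where $v$ stays away from zero, Lemma B.2 applies. The limiting errors are therefore at most $\Phi(-(1+\epsilon)q_\alpha)<\alpha$ and $\Phi(-(1+\epsilon)q_\beta)<\beta$. ∎

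### Proof of Theorem 2

Choose an orthonormal basis $\zeta_k=c_kf_k+\sigma_k\psi_k$ of $\mathcal Z$, where $c_k^2+\sigma_k^2=1$, the $f_k\in\mathcal X$ are orthonormal, and the $\psi_k\perp\mathcal X$ are orthonormal. Vectors with a zero coefficient are omitted. For $S=\sum w_k\zeta_k\zeta_k'$ with $0\le w_k\le1$, and for $j\in\{0,1\}$,

$$y'M_XS(y+jP_Xy)=\sum_kw_k\sigma_k\{(1+j)c_k(f_k'y)(\psi_k'y)+\sigma_k(\psi_k'y)^2\}. \tag{A.7}$$

The symmetric matrix $W$ of this form has $P_XWP_X=0$ and bounded norm. For $\theta=\sum\gamma_k\zeta_k$,

$$2\|W\|_F^2=\sum w_k^2\sigma_k^2\{(1+j)^2c_k^2+2\sigma_k^2\},\qquad \theta'W\theta=\sum w_k(1+jc_k^2)\sigma_k^2\gamma_k^2, \tag{A.8}$$

and $|W\theta|\le C\Delta$.

The two statistics of the theorem correspond to $j=1$, $w_k=1/(1+c_k^2)$ and to $j=0$, $w_k=1$. For both, $\theta'W\theta=\Delta^2$, while $2\|W\|_F^2$ equals $\nu$ and $\nu_J$ respectively. The power formulas follow from Proposition 5 below. The termwise ratio of $\nu_J$ to $\nu$ is

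$$(2+\sigma_k^2-\sigma_k^4)/2\in[1,9/8], \tag{A.9}$$

and it is largest at $\sigma_k^2=1/2$.

For the lower bound, apply Proposition 6 with $t_k=2d/\{(1+c_k^2)\sqrt\nu\}$. Under its alternative prior, $\Delta^2$ has mean $(1-\epsilon)d\sqrt\nu$ and bounded variance. Since $\epsilon$ is arbitrary, the theorem follows.

**Proposition 5** *Let $W$ be symmetric, with $P_XWP_X=0$, $\|W\|=O(1)$ and $\nu_W=2\|W\|_F^2\to\infty$. Put $\Delta_\theta=|W\theta|+|M_X\theta|$. If $\Delta_\theta^2=O(\sqrt{\nu_W})$, the conditional test based on $y'Wy$ has power $\Phi(\theta'W\theta/\sqrt{\nu_W}-q_\alpha)+o(1)$. If $\Delta_\theta^2/\sqrt{\nu_W}\to\infty$ and $\theta'W\theta\ge\Delta_\theta^2/C$, its power tends to one.*

*Proof:* The statistic has mean $\theta'W\theta+\operatorname{tr}W$ and variance $\nu_W+O(\Delta_\theta^2)$. The reference distribution has mean $\operatorname{tr}W$ and variance

$$\hat v^2=4|WP_Xy|^2+2\|M_XWM_X\|_F^2.$$

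At $\theta=0$, $\hat v^2$ has mean $\nu_W$ and variance $O(\nu_W)$. Since $|WP_X\theta|\le C\Delta_\theta$, in general

$$\hat v=(1+o_p(1))\sqrt{\nu_W}+O(\Delta_\theta).$$

In the first case, Lemma B.2 applies to both distributions. In the second, Chebyshev's inequality bounds the critical value by $\operatorname{tr}W+\hat v/\sqrt\alpha$, and shows that the statistic exceeds this with probability tending to one. ∎

**Proposition 6** *Let the $f_k$ and $\psi_k$ have a Gram matrix within $o(1)$ of $I$ in operator norm, and put $\zeta_k=c_kf_k+\sigma_k\psi_k$. Suppose $t_k\ge0$, $\max t_k\to0$ and $\frac12\sum(1-c_k^4)t_k^2\le d^2$. Let the $\gamma_k$ be independent $N(0,(1-\epsilon)t_k)$. Any test of the mixture $\theta=\sum c_k\gamma_kf_k$ with level $\alpha+o(1)$ has limiting power below $1-\beta$ against the mixture $\theta=\sum\gamma_k\zeta_k$.*

*Proof:* The covariances of $y$ are both at least $I$, and they differ by $(1-\epsilon)\sum t_k(\zeta_k\zeta_k'-c_k^2f_kf_k')$. In the coordinates $(f_k,\psi_k)$, the matrix in parentheses has entries $0,c_k\sigma_k,c_k\sigma_k,\sigma_k^2$, whose squares sum to $1-c_k^4$. So the difference has vanishing operator norm, and half its squared Frobenius norm is at most $(1-\epsilon)^2d^2+o(1)$. Apply Lemma B.3. ∎

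### Proof of Theorem 3

Under $P_\delta$ we have $E[e_k(z)|x]=c_ke_k(x)$ and $\sigma_k\asymp\min(\delta|k|,1)$. For $k\ne0$ define

$$\psi_k=\{e_k(z)-c_ke_k(x)\}/\sigma_k.$$

The functions $e_k(x)$ and $\psi_k$ are orthonormal under $P_\delta$. They are uniformly bounded, because the numerator of $\psi_k$ is at most the oscillation of $e_k$ on a cube of side $\delta$.

By Lemma B.4, the sample Gram matrix of those with $|k|_\infty\le L$ is within $o_p(1)$ of its expectation. That expectation has eigenvalues bounded away from zero and infinity, and it equals $I$ under $P_\delta$. We work on the event that the deviation is below a suitable deterministic sequence tending to zero.

Since $\Delta^2(g)=n\min_mE(g(z)-m(x))^2$, (A4) gives $\Delta^2(g)\asymp n\sum\sigma_k^2g_k^2$, with equality under $P_\delta$. For a trigonometric polynomial $f$ of degree at most $L$,

$$|Zf|^2\asymp|Xf|^2\asymp n\sum f_k^2,\qquad|M_XZf|^2\asymp\Delta^2(f). \tag{A.10}$$

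*Truncation.* Cut the frequency lattice into the cubes $(2L+1)j+[-L,L]^p$, $j\in\mathbb Z^p$. The part of $g$ with complex frequencies in one cube is a polynomial of degree $L$ times a function of modulus one. So the upper bound in (A.10) applies to it. By the triangle and Cauchy–Schwarz inequalities, the part $g^{>L}$ of degree above $L$ satisfies

$$|Zg^{>L}|\le C\sqrt n\,\Big\{\sum_{j\ne0}(L|j|_\infty)^{-2s}\Big\}^{1/2}\|g\|\le C\sqrt nL^{-s}\to0.$$

The same holds for $m$, and also $\Delta(g^{>L})\to0$. Thus truncating at degree $L$ changes $\theta$ and $\Delta$ by $o(1)$ uniformly. Under (A1) it changes the law of $y$ by $o(1)$ in total variation.

*Two bounds.* Put $h=\min(\delta K,1)$ and $B=nh^2K^{-2s}$. In the first row of Table 1, $B\asymp h^2K^p\asymp(\delta/\delta_1)^2$. In the other rows, $B\asymp hK^{p/2}\asymp nr_n^2$; this is bounded away from zero, and it diverges when $\delta/\delta_1\to\infty$. In all rows $L/K\to\infty$.

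We have $\sigma_k\le Ch$ for $|k|_\infty\le K$, and $\sigma_k\le Ch|k|/K$ otherwise. For $\theta=Zg$, with $g$ of degree at most $L$ and $\|g\|\le1$, we claim that

$$\|M_XP_Z\|\le Ch,\qquad\|M_XP_Z\|_F^2\le Ch^2K^p,\qquad|M_X(\theta-P_Z\theta)|^2\le CB. \tag{A.11}$$

The first two follow from (A.10). For the third, write $\theta-P_Z\theta=Z(g^{>K}-f)$, where $f$ has degree at most $K$ and $Zf=P_ZZg^{>K}$. By (A.10), $\sum f_k^2\le CK^{-2s}$, so $\Delta^2(f)\le CB$. Since $s\ge1$, also $\Delta^2(g^{>K})\le CB$. A further use of (A.10) proves the claim.

**Part (i), upper bound.** Let $W_J$ be the symmetric part of $M_XP_Z$. We remove its diagonal by the Hadamard system of Rao (1970), see also Cattaneo, Jansson and Newey (2018). Let $M$ be the residual projection for all $e_k(x)$ and $e_k(z)$ with $|k|_\infty\le L$. The leverages are $O(L^p/n)$, so $M\circ M\succeq I/2$. Solve $(M\circ M)\vartheta=\operatorname{diag}W_J$ and put

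$$W=W_J-M\operatorname{diag}(\vartheta)M.$$

This matrix has zero diagonal, and it agrees with $W_J$ on the truncated means of both hypotheses. The correction has squared Frobenius norm $\vartheta'(M\circ M)\vartheta\le2\|W_J\|_F^2$. Hence $\|W\|_F\le ChK^{p/2}$.

Reject when $y'Wy>C_1(|Wy|+\|W\|_F)$. Let the errors be independent and centered, with bounded variances. Then $y'Wy$ has mean $\theta'W\theta$ and variance at most $C(|W\theta|^2+\|W\|_F^2)$, and $E|Wu|^2\le C\|W\|_F^2$. If $\theta_L$ is the truncated mean, then

$$|\theta'W\theta-\theta_L'W_J\theta_L|\le2|W\theta|+\|W\|_F.$$

Under $H_0$, $\theta_L'W_J\theta_L=0$ and $|W\theta|\le|Wy|+|Wu|$. So Chebyshev's inequality gives level $\alpha$ for a large enough $C_1$.

Under the alternative, (A.10) and (A.11) give

$$\theta_L'W_J\theta_L\ge\Delta^2/C-C(1+B),\qquad|W\theta|\le C(1+\Delta+\sqrt B+\|W\|_F).$$

The power is therefore at least $1-\beta$ once $\Delta^2\ge C(1+B+hK^{p/2})$. The right side is $O(\max(1,nr_n^2))$. As $\Delta^2\le Cn\delta^2$ on the whole ball, the squared separation is $O(nr_n^2)$.

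**Part (i), lower bound.** If $\delta\le\delta_1$, take $m=g=te_k$ for a fixed $k\ne0$, with $t=\epsilon\min(1,1/(\delta\sqrt n))$. Then $|Zg-Xm|\le C\epsilon$ and $\Delta^2\asymp\epsilon^2nr_n^2$. For small $\epsilon$, no test separates these two points with errors $\alpha$ and $\beta$.

Otherwise, give both $m$ and $g$ independent $N(0,\epsilon^2K^{-2s-p})$ coefficients on $K<|k|_\infty\le2K$, and zero coefficients elsewhere. For small $\epsilon$, with probability tending to one they lie in the unit ball and $\Delta^2(g)\asymp\epsilon^2B$.

The two design matrices of these basis functions have operator norms $O(\sqrt n)$, and their entries differ by $O(h)$. Thus

$$\|\Sigma_1-\Sigma_0\|_F\le C\epsilon^2K^{-2s-p}\,nhK^{p/2}\le C\epsilon^2.$$

By Lemma B.3 the two mixtures are within $C\epsilon^2$ in total variation. Hence $\rho^{*2}\ge B/C$.

By (A.3), the same covariances are feasible in (4), so $\omega^2\ge B/C$. By (A.10) and truncation, $\omega_0\le C$. This proves (A3) when $\delta/\delta_1\to\infty$.

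**Part (ii).** We may use truncated means. The vector $\xi$ is a function of $P_Xy$ and is orthogonal to $\mathcal X$. So, as in Milliken and Graybill (1970), the statistic is $N(\xi'\theta/|\xi|,1)$ given $P_Xy$. This gives the size.

Under the alternative,

$$\xi=M_XP_Z\theta-M_XP_ZM_X\theta+M_XP_ZP_Xu.$$

Here $B$ and $h^2K^p$ tend to zero. So (A.11) gives $|\xi-M_X\theta|=o(|M_X\theta|)+o_p(1)$ uniformly. Moreover

$$|M_X\theta|-2|\xi-M_X\theta|\le\xi'\theta/|\xi|\le|M_X\theta|.$$

As the Gram matrix is $I+o(1)$, we have $|M_X\theta|=(1+o(1))\Delta$. The power formula follows.

For the converse, $m=\sum c_kg_ke_k$ lies in the null ball, and $|Zg-Xm|=(1+o(1))\Delta+o(1)$. The Neyman–Pearson lemma for these two points gives the bound.

**Part (iii).** Now $B\to\infty$. We first locate the minimizer $\lambda$ in (6). For $\lambda=tB$,

$$\lambda\eta_k/\sigma_k^2\asymp t\,h^2(|k|/K)^{2s}/\min(\delta^2|k|^2,1).$$

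Since $s>1$, this has three consequences.

- If $t$ is bounded below, then $w_k=0$ for $|k|>CK$, and $\nu(\lambda)\le CB^2$.
- If $t$ is bounded above, then $w_k\ge1/2$ on a shell of radius proportional to $K$, and $\nu(\lambda)\ge B^2/C$.
- If $t$ is small, then $w_k\ge1/2$ for $K\le|k|\le Kt^{-1/(2s)}/C$. So $\nu(\lambda)/B^2\to\infty$ as $t\to0$.

Hence at the minimizer $\lambda\asymp\sqrt{\nu(\lambda)}\asymp\Omega\asymp B$, and the weights vanish beyond $CK<L$.

For the lower bound put $t_k=2dw_k/\{(1+c_k^2)\sqrt{\nu(\lambda)}\}$. Then $\frac12\sum(1-c_k^4)t_k^2=d^2$. The first order condition in (6) reads $\sum\eta_kt_k=1$. Since $\sigma_k^2=\sigma_k^2w_k+\lambda\eta_k$ whenever $w_k>0$,

$$\sum\sigma_k^2t_k=d\sqrt{\nu(\lambda)}+\lambda=\Omega.$$

Also $\max t_k\to0$ and $\max\eta_kt_k\le\max t_k/\lambda\to0$.

Apply Proposition 6 to the sample vectors of $e_k(x)$ and $\psi_k$ divided by $\sqrt n$. This corresponds to $g_k=\gamma_k/\sqrt n$ and $m_k=c_kg_k$. Both priors lie in the unit ball with probability tending to one, and $\Delta^2/\Omega\to1-\epsilon$ in probability. Thus $\rho^{*2}\ge(1-o(1))\Omega$.

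For the upper bounds we again use truncated means. Let $E_x$, $E_\psi$ and $E_z=E_xc+E_\psi\sigma$ be the design matrices of degree $L$, divided by $\sqrt n$. Here $c$, $\sigma$ and $w$ act as diagonal matrices, with $c_0=1$ and $\sigma_0=0$. Orthonormalize $E_x$ and $M_XE_\psi$ symmetrically, obtaining $O_x$ and $O_\psi$. With $o(1)$ denoting matrices of vanishing operator norm, the smoother $S=E_zw(E_z'E_z)^{-1}E_z'$ satisfies

$$M_XS=O_\psi(I+o(1))\,\sigma w\,\{cO_x'+\sigma O_\psi'+o(1)\}.$$

So the matrix $W$ of either statistic differs from that of (A.7) by $o(\|\sigma w\|_F)$ in Frobenius norm. The first formula in (A.8) therefore holds up to a factor $1+o(1)$.

For $\theta=E_z\gamma$ we have $S\theta=E_zw\gamma$ exactly. Hence

$$M_X\theta=O_\psi(I+o(1))\sigma\gamma,\qquad M_XS\theta=O_\psi(I+o(1))\sigma w\gamma,\qquad M_XSM_X\theta=O_\psi(\sigma^2w+o(1))\sigma\gamma.$$

Writing $\theta+jP_X\theta=(1+j)\theta-jM_X\theta$, we obtain the second formula in (A.8) up to $o(\Delta^2)$, and also $|W\theta|\le C\Delta$. With the weights given in the theorem, both statistics satisfy

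$$\theta'W\theta=\sum w_k\sigma_k^2\gamma_k^2+o(\Delta^2)\ge(1-o(1))\Delta^2-\lambda,$$

because $(1-w_k)\sigma_k^2\le\lambda\eta_k$ and $\sum\eta_k\gamma_k^2\le1$.

By Proposition 5, the squared separations are at most $1+o(1)$ times

$$\lambda+d\sqrt{\nu(\lambda)}\qquad\text{and}\qquad\lambda+d\Big\{\sum w_k^2\sigma_k^2(1+\sigma_k^2)\Big\}^{1/2},$$

respectively. By (A.9), the second is at most $\sqrt{9/8}\,\Omega$. The ratio in (A.9) tends to one as $\sigma_k\to0$ or $\sigma_k\to1$. If $\delta/\delta_2\to0$, then $\sigma_k\to0$ uniformly on the support of $w$. If $\delta/\delta_2\to\infty$, then $\sigma_k\to1$ uniformly outside $o(K^p)$ indices, while $\nu(\lambda)\asymp K^p$. In both cases the second bound is $(1+o(1))\Omega$.

Lowering the nominal level by the $o(1)$ truncation error makes the size at most $\alpha$ without affecting these bounds. Hence $\rho^{*2}\le(1+o(1))\Omega$. ∎

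## Appendix B

Lemma B.1 is the algebraic step in Theorem 1. Lemmas B.2 and B.3 are standard. Lemma B.4 is a consequence of the matrix Bernstein inequality in Tropp (2012, Theorem 1.4).

**Lemma B.1** *Let $\Sigma_j=A_jA_j'$ and $W$ satisfy (A.1). If $A_0'UA_0\succeq0$ and $A_1'VA_1\preceq\zeta I$ with $\zeta\ge0$, then $\|W\|^2\le\zeta/b$.*

*Proof:* Compress all matrices to the range of $W$. This preserves the hypotheses and makes $U$ and $V$ invertible. Let $W$ have $n_+$ positive and $n_-$ negative eigenvalues. For an eigenvalue $w$ put

$$f(w)=\frac{w^2}{1-aw}\ge bw^2,\qquad\tau(w)=\frac{1+bw}{1-aw}.$$

Then $VH=f(W)$ and $T=\tau(W)$, and $\tau(w)-1$ has the sign of $w$. The counts below are over the eigenvalues of $W$.

No $t>\zeta$ is an eigenvalue of $V\Sigma_1$. So $\Sigma_1-tV^{-1}$ is non-singular for all such $t$. Its inertia is then constant, and letting $t\to\infty$ shows that it has $n_+$ negative eigenvalues. Since $\Sigma_1\succeq H$, the matrix $H-tV^{-1}=V^{-1}(f(W)-tI)$ has at least $n_+$ negative eigenvalues. That is,

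$$\#\{w<0:f(w)>t\}\ge\#\{w>0:f(w)\ge t\},\qquad t>\zeta. \tag{B.1}$$

Next, $U\Sigma_0$ has no negative eigenvalue. So $\Sigma_0+tU^{-1}$ is non-singular for every $t>0$, and has $n_-$ negative eigenvalues. Since $\Sigma_1\succeq0$, (A.1) gives $\Sigma_0\succeq-T^{-2}H$. Hence $U^{-1}(tI-T^{-1}f(W))$ has at least $n_-$ negative eigenvalues. That is,

$$\#\{w>0:f(w)/\tau(w)>t\}\ge\#\{w<0:f(w)/\tau(w)\ge t\},\qquad t>0. \tag{B.2}$$

Let $w$ maximize $f$ over the spectrum. If $w<0$, then (B.2) supplies an eigenvalue $w'>0$ with

$$f(w')>f(w')/\tau(w')>f(w)/\tau(w)>f(w),$$

which is impossible. So $w>0$. If $f(w)>\zeta$, then (B.1) with $t=f(w)$ again supplies a larger value of $f$. Therefore $f\le\zeta$ on the spectrum. ∎

**Lemma B.2** *Let $u\sim N(0,I)$, let $W$ be symmetric, and put $v^2=|f|^2+\|W\|_F^2/2$. If $\|W\|/v\to0$, then $(u'Wu+2f'u-\operatorname{tr}W)/(2v)$ converges in distribution to $N(0,1)$.*

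*Proof:* The variance of the numerator is $4v^2$, and its cumulant of order $r\ge3$ is $O(\|W\|^{r-2}v^2)$. ∎

**Lemma B.3** *Let $C_0,C_1\succeq I$, and let $\varepsilon_k$ be the eigenvalues of $(C_0^{-1}-C_1^{-1})C_0$.*

*(i) $\max|\varepsilon_k|\le\|C_1-C_0\|$ and $\sum\varepsilon_k^2\le\|C_1-C_0\|_F^2$. The total variation distance between $N(0,C_0)$ and $N(0,C_1)$ is at most $\|C_1-C_0\|_F$.*

*(ii) If $\max|\varepsilon_k|\to0$ and $\limsup\frac12\sum\varepsilon_k^2\le d_1^2$, every test of $N(0,C_0)$ with level $\alpha+o(1)$ has power at most $\Phi(d_1-q_\alpha)+o(1)$ against $N(0,C_1)$.*

*Proof:* The $\varepsilon_k$ are the eigenvalues of $C_1^{-1/2}(C_1-C_0)C_1^{-1/2}$. The sum of the two Kullback–Leibler divergences is at most $\|C_1-C_0\|_F^2/2$, so Pinsker's inequality completes (i).

Under $N(0,C_0)$, the log likelihood ratio is distributed as $\frac12\sum\{\varepsilon_ku_k^2+\log(1-\varepsilon_k)\}$. Along subsequences it converges to $N(-\bar d^2/2,\bar d^2)$ for some $\bar d\le d_1$. Le Cam's third lemma and the Neyman–Pearson lemma give (ii). ∎

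**Lemma B.4** *Let $f_1,\dots,f_n$ be i.i.d. in $\mathbb R^N$, with $|f_i|^2\le CN$ and $\|Ef_if_i'\|\le C$. If $N\log(2N)/n\to0$, then $\|n^{-1}\sum f_if_i'-Ef_1f_1'\|\to0$ in probability.*

## References

[S] The source paper: a working paper extending the J-test to two non-parametric regressions by double kernel estimation.

Armstrong, T. B. and M. Kolesár (2018), Optimal inference in a class of regression models, *Econometrica* 86.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018), Inference in linear regression models with many covariates and heteroscedasticity, *Journal of the American Statistical Association* 113.

Comminges, L. and A. Dalalyan (2013), Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression, *Electronic Journal of Statistics* 7.

Cox, D. R. (1961), Tests of separate families of hypotheses, *Proceedings of the Fourth Berkeley Symposium* 1.

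Cox, D. R. (1962), Further results on tests of separate families of hypotheses, *Journal of the Royal Statistical Society B* 24.

Dastoor, N. K. and M. McAleer (1989), Some power comparisons of joint and paired tests for nonnested models under local hypotheses, *Econometric Theory* 5.

Davidson, R. and J. G. MacKinnon (1981), Several tests for model specification in the presence of alternative hypotheses, *Econometrica* 49.

Davidson, R. and J. G. MacKinnon (1982), Some non-nested hypothesis tests and the relations among them, *Review of Economic Studies* 49.

Delgado, M. A. and T. Stengos (1994), Semiparametric specification testing of non-nested econometric models, *Review of Economic Studies* 61.

Donoho, D. L. (1994), Statistical estimation and optimal recovery, *Annals of Statistics* 22.

Ermakov, M. S. (1990), Minimax detection of a signal in a Gaussian white noise, *Theory of Probability and Its Applications* 35.

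Fisher, G. R. and M. McAleer (1981), Alternative procedures and associated tests of significance for non-nested hypotheses, *Journal of Econometrics* 16.

Ingster, Yu. I. and T. Sapatinas (2009), Minimax goodness-of-fit testing in multivariate nonparametric regression, *Mathematical Methods of Statistics* 18.

Ingster, Yu. I. and I. A. Suslina (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Juditsky, A. and A. Nemirovski (2016), Hypothesis testing via affine detectors, *Electronic Journal of Statistics* 10.

Lapenta, E. and P. Lavergne (2024), Encompassing tests for nonparametric regressions, *Econometric Theory*, arXiv:2203.06685.

Lavergne, P. and Q. H. Vuong (1996), Nonparametric selection of regressors: the nonnested case, *Econometrica* 64.

Liao, Z. and X. Shi (2020), A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models, *Quantitative Economics* 11.

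Lundborg, A. R., I. Kim, R. D. Shah and R. J. Samworth (2024), The projected covariance measure for assumption-lean variable significance testing, *Annals of Statistics* 52.

Milliken, G. A. and F. A. Graybill (1970), Extensions of the general linear hypothesis model, *Journal of the American Statistical Association* 65.

Pesaran, M. H. (1974), On the general problem of model selection, *Review of Economic Studies* 41.

Pesaran, M. H. (1982), Comparison of local power of alternative tests of non-nested regression models, *Econometrica* 50.

Rao, C. R. (1970), Estimation of heteroscedastic variances in linear models, *Journal of the American Statistical Association* 65.

Tropp, J. A. (2012), User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* 12.
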